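# Wireless Compressive Sensing Over Unknown Fading Channels: Fundamental Limits and the Optimality of Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a fusion center can reconstruct a sparse signal held by $N$ sensors when the fading coefficients of the multiple access channel are known only up to a relative error $\eta$. Unknown Rayleigh amplitudes correspond to $\eta^2=4/\pi-1$. The sensors may use arbitrary nonlinear codes, pilots and unlimited power, and the receiver may be noiseless. Among schemes whose transmissions do not depend on the sparsity basis, the minimax squared error for $k$-sparse signals after $M$ slots is of order $\eta^2k\log N/M$. This holds for every coherence time, from about $k\log N$ slots up to $\eta^2N^{1-\alpha}$ slots for any fixed $\alpha>0$. Exact recovery of even 2-sparse signals takes $\Omega(\eta^2N)$ slots. Under fast fading, analog sparse random projections attain the optimal order. For small Gaussian channel errors, dense projections also attain the exact minimax constant, which is 2. A digital scheme makes the error exponentially small once $M$ exceeds a multiple of $(\eta^2N+k)\log N$. We also give an explicit basis in which the error floor persists when the scheme is designed for that basis.

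## I. Introduction

In wireless compressive sensing (WCS), sensors scale their readings by random gains and transmit simultaneously, so that a multiple access channel (MAC) delivers random projections to a fusion center [1]. A signal with $k$ nonzero coefficients can then be collected in about $k\log N$ slots, whereas polling the sensors takes $N$. The sensors need not know the sparsity basis. Sparse projections save energy by keeping most of them silent in each slot [2].

Fading multiplies every entry of the projection matrix by a random coefficient. Yang et al. [3] established restricted isometry properties in this setting. Wimalajeewa and Varshney [4] studied nonuniform recovery over nonidentical Rayleigh channels and proposed probabilities of transmission inversely proportional to the channel powers. They used amplify-and-forward (AF) transmission, motivated by its optimality for a single Gaussian source, and left digital transmission open.

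In both works the decoder knows every fading coefficient exactly. There are at least $N$ such coefficients, so measuring them individually would cancel the saving. We therefore ask what fading costs when this knowledge is absent or imperfect, and whether any scheme then does better than random projections.

Earlier results cover restricted cases. Recovery with a perturbed matrix is studied in [5], [6], and minimax bounds for regression with corrupted random designs appear in [7]. The lower bound of [8] covers all matrices, but it comes from additive noise and vanishes as the power grows. All of these concern linear measurements. The restriction matters: when only $k$ sensors have nonzero readings, random access codes deliver them digitally without channel knowledge [9]. Optimality of uncoded transmission among all codes is known for a Gaussian sensor network under a power constraint [10]. To our knowledge, no converse for general encoders was available for WCS with channel uncertainty.

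Our main results are as follows.

- Every scheme whose encoders do not depend on the basis has distortion at least of order $\eta^2k\log(\eta^2N/M)/M$ for $k\log N\le M\le c\eta^2N$, even if the channel never changes (Theorem 1).
- For $M\le \eta^2N^{1-\alpha}$ this order is attained. Under fast fading it is attained by the transmission scheme of [4], with probabilities of transmission as small as $1/k$ (Theorem 2 and Corollary 1).
- For small Gaussian channel errors the minimax distortion is $(2+o(1))\eta^2k\log(N/k)/M$, and AF attains it (Theorem 3).
- The floor ends at $M\approx\eta^2N$, up to a logarithmic factor (Theorem 4).
- A polynomial floor remains when the sensors know the basis (Theorem 5).

Capacity arguments cannot give these converses, because with unlimited power one slot can carry arbitrarily many bits. We show that the fading of each sensor masks the signals of the others. As a result, the receiver can notice only $O(M/\eta^2)$ sensors individually. The proof combines the Hellinger method of [11] with a leave-one-out bound for leverage scores from [12].

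Section II gives the model and this masking inequality. Section III treats schemes that do not depend on the basis, and Section IV those that do. Section V concludes. Proofs are in the appendices.

### A. Notation

Boldface letters denote vectors and matrices, $\odot$ is the element-wise product, and $\mathbf s_{-j}$ is $\mathbf s$ without its $j$-th element. Logarithms are natural. For laws with densities $p$ and $q$, the squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt q)^2$. The rows of a Hadamard matrix are denoted by $\boldsymbol\chi_l$. Positive constants $c,C,C_0,\dots$ depend only on the law of the normalized channel error, unless stated otherwise. The symbol $\asymp$ means equality up to such constants.

## II. Problem Formulation

### A. Observation model

Node $j$ observes $x_j$, for $j=1,\dots,N$. For an orthonormal basis $\boldsymbol\Phi$ and $k\le N$, let
$$\Sigma_k(\boldsymbol\Phi)=\{\boldsymbol\Phi\boldsymbol\theta:\ \|\boldsymbol\theta\|_0\le k,\ \|\boldsymbol\theta\|_2\le1\}.$$
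In slot $i=1,\dots,M$ the fusion center receives
$$y_i=\sum_{j=1}^N h_{ij}\,\varphi_{ij}(x_j,W)+v_i .$$
The encoders $\varphi_{ij}$ are arbitrary measurable functions. The random variable $W$ is known to all parties and is independent of the signal. The noises $v_i$ are independent of each other and of everything else, with mean zero and variance $\sigma_v^2$. There is no feedback about the signal.

The fading coefficients are
$$h_{ij}=\hat h_{ij}\,g_{ij},\qquad g_{ij}=1+\eta\,\omega_{ij},\qquad 0<\eta\le1 .$$
The estimates $\hat h_{ij}>0$ are part of $W$ and may differ arbitrarily between nodes. The slots form $M/T$ coherence blocks of length $T$. The errors $\omega_{ij}$ are constant within a block, iid across blocks and nodes, and independent of $W$. Their law has mean zero and variance one, is sub-Gaussian, and has a density that is bounded away from zero on some interval.

The channel of [4] has $T=1$ and $h_{ij}\sim\mathrm{Rayleigh}(\nu_j)$. If only the $\nu_j$ are known, it fits this model with
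$$\hat h_{ij}=\nu_j\sqrt{\pi/2},\qquad \eta^2=4/\pi-1. \tag{1}$$
Gaussian $\omega_{ij}$ with small $\eta$ describe estimated channels, and $T=M$ describes static ones.

We put $u_{ij}=\hat h_{ij}\varphi_{ij}$ and suppress $W$, so that
$$y_i=\sum_{j=1}^N g_{ij}\,u_{ij}(x_j)+v_i. \tag{2}$$

**Definition 1 (Universal scheme).** A scheme is *universal* if its encoders and $W$ do not depend on $\boldsymbol\Phi$. Its decoder may be any function $\hat{\mathbf x}(\mathbf y,W,\boldsymbol\Phi)$. The minimax distortion is
$$D^*=\inf\ \sup_{\boldsymbol\Phi}\ \sup_{\mathbf x\in\Sigma_k(\boldsymbol\Phi)}\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2,$$
where the infimum is over universal schemes, with $\sigma_v=0$ and no power constraint.

A lower bound on $D^*$ also holds with receiver noise, with power limits, or when only the fusion center knows the channel estimates.

### B. Statistics of $\mathbf y$

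**Proposition 1 (Masking inequality).** Fix any real numbers $u_{ij}$. Let $P$ be the law of $\mathbf y$ in (2), and let $P^{(j)}$ be its law when node $j$ is silenced in all slots. For every $T$,
$$\sum_{j=1}^N H^2(P,P^{(j)})\le C_0M/\eta^2 ,$$
where $C_0\ge1$.

**Proposition 2.** Let $s_1,\dots,s_n$ be independent uniform signs. Suppose that $x_j$ is a function of $s_j$ for $j\le n$ and is constant for $j>n$. For any encoders,
$$\sum_{j=1}^n I(s_j;\mathbf y\mid\mathbf s_{-j},W)\le 4C_0M/\eta^2 .$$

*Proof:* See Appendix A for both propositions.

Proposition 2 also limits computation over a MAC [13]. If the parity of $N$ signs can be decoded with error probability at most $1/3$, each term is at least a positive constant by Fano's inequality. Hence $M\ge c\eta^2N$.

## III. Recovery Guarantees for Universal Schemes

### A. A lower bound for all encoders

**Theorem 1.** Let $k\ge2$ and $M\le c\eta^2N$. For every coherence time,
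$$D^*\ge c\,\min\Big\{1,\ \frac{\eta^2k}{M}\log\frac{\eta^2N}{M}\Big\}.$$

*Proof:* See Appendix B.

For the Rayleigh channel (1), exact recovery of 2-sparse signals thus needs a number of slots proportional to $N$. Pilots are particular encoders, so training does not avoid the bound.

### B. Sparse random projections and probabilities of transmission

Let $\xi_{ij}\sim\mathrm{Bernoulli}(\gamma_j)$ and $a_{ij}\sim\mathcal N(0,1)$ be independent. For a received power level $P_0>0$, set
$$u_{ij}(x_j)=\sqrt{P_0}\,A_{ij}x_j,\qquad A_{ij}=\xi_{ij}a_{ij}/\sqrt{\gamma_j}. \tag{3}$$
For the channel (1), node $j$ then transmits with probability $\gamma_j$, using a Gaussian gain whose variance $\sigma_j^2$ makes $\gamma_j\sigma_j^2\nu_j^2$ the same at all nodes. With equal $\sigma_j$, this is the rule $\gamma_j\propto\nu_j^{-2}$ of [4].

The decoder combines the median estimator of [2] with iterative hard thresholding [14]. Let $r=\lceil\log(eN/k)\rceil+1$ and $\mathbf A_i=(A_{ij})_j$. Starting from $\mathbf z=\mathbf 0$, each stage takes $4r$ disjoint batches $\mathcal B$ of $m$ unused slots and computes
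$$\boldsymbol\theta^{\mathcal B}=\boldsymbol\Phi^\top\Big(\mathbf z+\frac1m\sum_{i\in\mathcal B}\mathbf A_i\big(y_i/\sqrt{P_0}-\langle\mathbf A_i,\mathbf z\rangle\big)\Big). \tag{4}$$
It takes the element-wise median over the batches, keeps the $k$ elements of largest magnitude, and multiplies by $\boldsymbol\Phi$ to obtain the next $\mathbf z$. The batch sizes are given in Appendix C.

**Theorem 2.** Let $\gamma=\min_j\gamma_j$ and $\kappa=(k+1/\gamma)\log(eN/k)$. Suppose that $M\ge C\kappa\log(2/\eta)$. For every $\boldsymbol\Phi$ and every $\mathbf x$ with $\|\mathbf x\|_2\le1$ and $\|\mathbf x\|_\infty^2\le8/T$,
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\le C\,\mathcal E_k(\mathbf x)+C\,\frac{\kappa}{M}\Big(\eta^2+\frac{\sigma_v^2}{P_0}\Big).$$
Here $\mathcal E_k(\mathbf x)$ is the squared error of the best $k$-term approximation of $\mathbf x$ in $\boldsymbol\Phi$.

*Proof:* See Appendix C.

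The condition on $\|\mathbf x\|_\infty$ is automatic for $T\le8$. For larger $T$ and $\sigma_v=0$, a short preliminary transmission removes it. This gives the minimax order for all coherence times.

**Corollary 1.** Fix $\alpha>0$ and let $k\ge2$. If
$$Ck\log(eN/k)\log(2/\eta)\le M\le c\eta^2N^{1-\alpha},$$
then for every $T$, with constants that also depend on $\alpha$,
$$D^*\asymp\frac{\eta^2k\log N}{M}.$$
For $T=1$, scheme (3) attains this order whenever $\gamma\ge1/k$ and $P_0\ge\sigma_v^2/\eta^2$.

In this range, neither more power, more frequent transmission nor coding improves the order of the distortion. Channel uncertainty also changes the rate for compressible signals.

**Corollary 2.** Fix $\eta$, $\alpha>0$ and $0<p\le1$, and let the constants depend on them. Replace $\Sigma_k(\boldsymbol\Phi)$ in Definition 1 by $\{\boldsymbol\Phi\boldsymbol\theta:\|\boldsymbol\theta\|_p\le1\}$. For $C\log N\le M\le cN^{1-\alpha}$, the minimax distortion is of order $(\log N/M)^{1-p/2}$.

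*Proof:* See Appendix C for both corollaries.

With exact channel knowledge, the achievable exponent is $2/p-1$ [15], which grows without bound as $p\to0$. With channel uncertainty, no universal scheme has an exponent above one.

### C. The exact constant

**Theorem 3.** Let $T=1$ and $\omega_{ij}\sim\mathcal N(0,1)$. Suppose that $k\to\infty$, $\eta\to0$,
$$\frac{M}{k\log(eN/k)\log(1/\eta)}\to\infty,\qquad \log\frac{M}{k\eta^2}=o\Big(\log\frac Nk\Big).$$
Then
$$D^*=(2+o(1))\,\frac{\eta^2k\log(N/k)}{M}.$$
This value is attained by (3) with $\gamma_j=1$ and a thresholding decoder.

*Proof:* See Appendix D.

One admissible choice is $k=\lfloor\sqrt N\rfloor$, $\eta=1/\log N$ and $M=\lceil k\log^2N\rceil$. The expression in Theorem 3 is the minimax risk for a $k$-sparse vector observed in white Gaussian noise of variance $\eta^2/M$ [16]. AF turns the channel error into this much noise, and asymptotically no universal code does better.

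### D. Digital transmission

**Theorem 4.** Let $T=1$ and $N\geq 2$. If $M\ge C(\eta^2N+k)\log N$, then
$$D^*\le\exp\Big(-\frac{cM}{\eta^2N+k}\Big).$$

*Proof:* See Appendix E.

In this scheme about $1/\eta^2$ nodes per slot send random hashes of their quantized readings, and the decoder uses exhaustive search. Theorems 1 and 4 together identify the channel accuracy needed to escape the floor. Up to a logarithmic factor, $\eta^2$ must be below the compression ratio $M/N$.

**Table I.** Minimax distortion of universal schemes.

| Regime | Coherence time | $D^*$ |
|---|---|---|
| Range of Corollary 1 | any | $\asymp\eta^2k\log N/M$ |
| Conditions of Theorem 3 | $T=1$ | $(2+o(1))\eta^2k\log(N/k)/M$ |
| $M\ge C(\eta^2N+k)\log N$ | $T=1$ | $\le\exp(-cM/(\eta^2N+k))$ |

## IV. Schemes Designed for a Given Basis

For some bases, such as the canonical one, a tailored code avoids the floor. We now give a basis for which no code does.

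Divide the nodes into segments of $n=1,2,4,\dots$ pairs, for all powers of two $n\le N/4$. Index the nodes of a segment by $(t,o)$, with $1\le t\le n$ and $o=\pm1$. On that segment take the orthonormal Walsh and Haar vectors
$$(t,o)\mapsto\frac{\chi_l(t)}{\sqrt{2n}},\qquad (t,o)\mapsto\frac{o\,\mathbf 1\{t=l\}}{\sqrt2},\qquad l=1,\dots,n. \tag{5}$$
Use canonical vectors on the remaining nodes, and call the resulting basis $\boldsymbol\Phi^\star$.

**Theorem 5.** Let $k\ge3$ and $M'=M(\eta^{-2}+T\log N)\le cN$. Every scheme, including one designed for $\boldsymbol\Phi^\star$, satisfies
$$\sup_{\mathbf x\in\Sigma_k(\boldsymbol\Phi^\star)}\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge c\min\{1,\ k/M'\}.$$

*Proof:* See Appendix F.

For $T=1$ and $\gamma\ge1/k$, the noiseless bound of Theorem 2 is within a factor $O(\log^2N)$ of this one. Over the channel (1), exact recovery of 3-sparse signals in $\boldsymbol\Phi^\star$ takes at least $cN/\log N$ slots.

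## V. Conclusion

We determined the order of the minimax distortion of universal WCS under channel uncertainty, over all distributed encoders and all coherence times. For small Gaussian errors we also found its exact constant. Under fast fading, analog random projections are optimal until the number of slots approaches $\eta^2N$. Exact recovery from about $k\log N$ slots requires channel estimates whose accuracy improves with the size of the network.

Three questions remain. When $M$ is close to $\eta^2N$, our bounds differ by a logarithmic factor. For a known basis, Theorem 5 loses logarithms and a factor of $T$. Finally, our converses do not cover feedback about the signal.

## Appendix A

### Proof of Propositions 1 and 2

The distance $H$ is a metric. Its square is at most 2, is jointly convex, is subadditive over product laws, and does not increase under common processing. In particular, we may take $\sigma_v=0$.

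Suppose a uniform sign $s$ is observed through laws $P_\pm$ with densities $p_\pm$. Put
$$\Delta=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(P_+,P_-).$$
The mutual information is at most $\Delta$, because relative entropy is at most the $\chi^2$ divergence. The minimum mean squared error is $1-\Delta$. Hence
$$I(s;\mathbf y)\le H^2(P_+,P_-),\qquad \mathbb E(\hat s-s)^2\ge1-H^2(P_+,P_-). \tag{6}$$

*Hiding a shift.* The density of $\omega$ dominates $p_0f$, for some $p_0>0$ and some probability density $f$ such that $\sqrt f$ is smooth and compactly supported. Let $J=\int((\sqrt f)')^2$. By the Cauchy–Schwarz inequality, $f$ and its shift by $\delta$ satisfy $H^2\le J\delta^2$.

Within one coherence block, we may therefore generate the errors as follows. Each node joins a set $\mathcal S$ independently with probability $p_0$. Members of $\mathcal S$ draw their errors from $f$, and the other nodes draw from the remaining part of the law.

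For positive semidefinite $T\times T$ matrices, define the increasing limit
$$\ell(\mathbf K\mid\mathbf X)=\lim_{\lambda\downarrow0}\operatorname{tr}\big((\lambda\mathbf I+\mathbf X)^{-1}\mathbf K\big)\in[0,\infty].$$
Take vectors $\mathbf u_l\in\mathbb R^T$ and let $\mathbf X=\sum_l\mathbf u_l\mathbf u_l^\top$. Let $\mathbf z=\eta\sum_l\omega_l\mathbf u_l$, with independent $\omega_l\sim f$. If $\ell(\mathbf d\mathbf d^\top\mid\mathbf X)$ is finite, it is the least value of $\sum_lc_l^2$ over representations $\mathbf d=\sum_lc_l\mathbf u_l$. Shifting each $\omega_l$ by $c_l/\eta$ shifts $\mathbf z$ by $\mathbf d$. The laws of $\mathbf z$ and $\mathbf z+\mathbf d$ thus satisfy
$$H^2\le\min\{2,\ J\eta^{-2}\ell(\mathbf d\mathbf d^\top\mid\mathbf X)\}. \tag{7}$$

*Proposition 1.* Consider one block, in which node $j$ sends $\mathbf u_j\in\mathbb R^T$ with gain $g_j$. Set $\Lambda=J/\eta^2$ and
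$$\ell_j=\ell\Big(\mathbf u_j\mathbf u_j^\top\ \Big|\sum_{l\in\mathcal S\setminus\{j\}}\mathbf u_l\mathbf u_l^\top\Big).$$
Condition on $\mathcal S\setminus\{j\}$ and on all gains outside that set, and apply (7) with $\mathbf d=g_j\mathbf u_j$. By convexity and $\mathbb Eg_j^2\le2$, the squared distance caused by silencing $j$ in this block is at most
$$2\,\mathbb E\min\{1,\Lambda\ell_j\}\le2(1+\Lambda)\,\mathbb E\frac{\ell_j}{1+\ell_j}.$$
The last fraction is read as 1 when $\ell_j=\infty$.

Let $\mathbf X=\sum_{l\in\mathcal S}\mathbf u_l\mathbf u_l^\top$. For $j\in\mathcal S$, the Sherman–Morrison formula gives
$$\frac{\ell_j}{1+\ell_j}=\lim_{\lambda\downarrow0}\mathbf u_j^\top(\lambda\mathbf I+\mathbf X)^{-1}\mathbf u_j .$$
These numbers sum to $\operatorname{rank}\mathbf X\le T$. Since $\ell_j$ is independent of the event $j\in\mathcal S$,
$$\sum_j\mathbb E\frac{\ell_j}{1+\ell_j}=\frac1{p_0}\,\mathbb E\sum_{j\in\mathcal S}\frac{\ell_j}{1+\ell_j}\le\frac T{p_0}.$$
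Summing over the $M/T$ independent blocks proves the proposition with $C_0=2(1+J)/p_0$.

*Proposition 2.* Fix $W$. Let $P_{\mathbf s}$ be the law of $\mathbf y$ given $\mathbf s$, and let $\mathbf s'$ be $\mathbf s$ with its $j$-th sign reversed. Since $P_{\mathbf s}^{(j)}=P_{\mathbf s'}^{(j)}$,
$$H^2(P_{\mathbf s},P_{\mathbf s'})\le2H^2(P_{\mathbf s},P^{(j)}_{\mathbf s})+2H^2(P_{\mathbf s'},P^{(j)}_{\mathbf s'}).$$
Both $\mathbf s$ and $\mathbf s'$ are uniform. By (6), the $j$-th mutual information is at most $4\,\mathbb EH^2(P_{\mathbf s},P_{\mathbf s}^{(j)})$. Now sum over $j$ and apply Proposition 1. ∎

## Appendix B

### Proof of Theorem 1

*A random basis and signal.* Let $b$ be a power of two, $n=Bb\le N$, and $1\le k'\le B$. On the first $n$ nodes put $\mathbf x=\mathbf s/\sqrt n$, with independent uniform signs $\mathbf s$. All other readings are zero.

Independently, partition these $n$ nodes uniformly into groups $\mathcal G_1,\dots,\mathcal G_B$ of size $b$. Call the first $k'$ groups *hidden*, and let $\mathcal H$ be their union. For each $\beta\le k'$, draw an independent uniform index $l_\beta\in\{1,\dots,b\}$ and set
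$$\mathbf t_\beta=\mathbf s_{\mathcal G_\beta}\odot\boldsymbol\chi_{l_\beta}.$$
Let $\Omega_0$ consist of the partition and the signs outside $\mathcal H$, and let $\Omega=(\Omega_0,\mathbf t_1,\dots,\mathbf t_{k'})$. Given $\Omega$, the indices $l_\beta$ are still independent and uniform.

Build $\boldsymbol\Phi$ from $\Omega$ as follows. On each hidden group take the $b$ vectors $\mathbf t_\beta\odot\boldsymbol\chi_l/\sqrt b$. Add the normalized restriction of $\mathbf x$ to the complement of $\mathcal H$, if it is nonzero, and complete to an orthonormal basis by a fixed rule. Then $\mathbf x\in\Sigma_{k'+1}(\boldsymbol\Phi)$. It has $k'$ coefficients equal to $B^{-1/2}$ and at most one other nonzero coefficient. We give $\Omega$ to the decoder.

*Information about the indices.* Put $K=4C_0M/\eta^2$. The scheme is universal, so $\mathbf y$ depends on the construction only through $\mathbf s$. Hence
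$$\sum_{\beta\le k'}I(l_\beta;\mathbf y\mid\Omega,W)\le I(l_1,\dots,l_{k'};\mathbf y\mid\Omega,W)\le I(\mathbf s_{\mathcal H};\mathbf y\mid\Omega_0,W).$$
By the chain rule and the independence of the signs, the last term is at most
$$\sum_{j\le n}\Pr(j\in\mathcal H)\,I(s_j;\mathbf y\mid\mathbf s_{-j},W)\le k'K/B,$$
where we used Proposition 2.

Suppose that $b\ge16$ and $K/B\le\frac14\log b$. By Fano's inequality, any estimates of the $l_\beta$ have average error probability at least $1/2$. The $b$ possible values of $\mathbf x_{\mathcal G_\beta}$ are at mutual distance $\sqrt{2/B}$. If the value nearest to $\hat{\mathbf x}_{\mathcal G_\beta}$ is wrong, the squared error on that group is at least $1/(2B)$. Therefore
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge k'/(4B). \tag{8}$$

*Parameters.* Let $b$ be the largest power of two not exceeding $N/(4K)$. If the constant in $M\le c\eta^2N$ is small, then $b\ge16$ and $\log b\ge\frac12\log(\eta^2N/M)$. Take $B=\lceil4K/\log b\rceil$. Then $B\le4K$, so $Bb\le N$. With $k'=\min\{k-1,B\}$, inequality (8) gives the theorem. ∎

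## Appendix C

### Proof of Theorem 2

Write $\boldsymbol\theta=\boldsymbol\Phi^\top\mathbf x$ and $\sigma^2=\sigma_v^2/P_0$, and let $\boldsymbol\phi_l$ be the $l$-th basis vector.

*One stage.* Condition on $\mathbf z$ and on all channel errors. The new rows $\mathbf A_i$ and noises $v_i$ remain independent. The residual in (4) is $\langle\mathbf A_i,\mathbf w_i\rangle+v_i/\sqrt{P_0}$, where
$$\mathbf w_i=\mathbf x-\mathbf z+\eta\,\boldsymbol\omega_i\odot\mathbf x .$$
Thus $\theta_l^{\mathcal B}-\theta_l=b_l^{\mathcal B}+\zeta_l^{\mathcal B}$, with bias
$$b_l^{\mathcal B}=\frac\eta m\sum_{i\in\mathcal B}\sum_j\phi_{lj}x_j\omega_{ij}.$$
The fluctuations $\zeta_l^{\mathcal B}$ are conditionally centered and independent across batches.

*The fluctuations.* Since $\mathbb EA_{ij}^2=1$ and $\mathbb EA_{ij}^4\le3/\gamma$, for fixed $\mathbf w$ we have
$$\mathbb E\langle\mathbf A_i,\boldsymbol\phi_l\rangle^2\langle\mathbf A_i,\mathbf w\rangle^2\le3\|\mathbf w\|_2^2+\frac3\gamma\sum_j\phi_{lj}^2w_j^2 .$$
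The conditional variance of $\zeta_l^{\mathcal B}$, averaged over the batches, is therefore at most $V_l=V+Q_l$. Here $Q_l\ge0$,
$$V=\frac1{4rm^2}\sum_i\big(3\|\mathbf w_i\|_2^2+\sigma^2\big),\qquad\sum_lQ_l\le V/\gamma,$$
and $i$ runs over the slots of the stage.

Let $Z_l$ be the $r$-th largest of the $4r$ numbers $(\zeta_l^{\mathcal B})^2$. By Chebyshev's inequality, the conditional probabilities of the independent events $(\zeta_l^{\mathcal B})^2>tV_l$ sum to at most $4r/t$. So, conditionally,
$$\Pr(Z_l>tV_l)\le(4r/t)^r/r!\le(4e/t)^r .$$
Since $r\ge2$ and $e^{-r}\le k/N$, integration bounds the conditional mean of $(Z_l-4e^2V_l)_+$ by $4e^2V_lk/N$. It follows that
$$\mathbb E\max_{|\mathcal L|=k}\sum_{l\in\mathcal L}Z_l\le C\Big(k+\frac1\gamma\Big)\mathbb EV\le C\,\frac{k+1/\gamma}{m}\big(\mathbb E\|\mathbf x-\mathbf z\|_2^2+\eta^2+\sigma^2\big). \tag{9}$$

*The bias.* Let $\beta_l$ be the average of $|b_l^{\mathcal B}|$ over the batches. It is the maximum of $2^{4r}$ signed averages of the $b_l^{\mathcal B}$, each of which is a linear form in the independent channel errors. A coherence block has at most $T$ slots, so the squared coefficients of each form sum to at most
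$$\eta^2\,\frac{T}{4rm}\,\|\mathbf x\|_\infty^2\le\frac{2\eta^2}{rm}.$$
Hence $\Pr(\beta_l^2>t)\le2^{4r}e^{-t/(2s^2)}$, with $s^2=C\eta^2/(rm)$. This gives $\mathbb E(\beta_l^2-8rs^2)_+\le2s^2k/N$, and so
$$\mathbb E\max_{|\mathcal L|=k}\sum_{l\in\mathcal L}\beta_l^2\le Ck\eta^2/m. \tag{10}$$

*Median and thresholding.* Fewer than $r$ batches have $(\zeta_l^{\mathcal B})^2>Z_l$, and fewer than $r$ have $|b_l^{\mathcal B}|>4\beta_l$. The median $\tilde\theta_l$ therefore satisfies $|\tilde\theta_l-\theta_l|\le\sqrt{Z_l}+4\beta_l$.

Let $E=\max_{|\mathcal L|=k}\|(\tilde{\boldsymbol\theta}-\boldsymbol\theta)_{\mathcal L}\|_2$. Let $\mathcal L_0$ and $\mathcal L_1$ index the $k$ largest magnitudes of $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$, respectively. Then
$$\|\boldsymbol\theta_{\mathcal L_0\setminus\mathcal L_1}\|_2\le\|\boldsymbol\theta_{\mathcal L_1\setminus\mathcal L_0}\|_2+2E,$$
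so the error after thresholding is at most $3E+2\sqrt{\mathcal E_k(\mathbf x)}$. By (9) and (10), the mean squared errors $D$ before and $D'$ after the stage satisfy
$$D'\le8\,\mathcal E_k(\mathbf x)+C_1\frac{k+1/\gamma}{m}\,(D+\eta^2+\sigma^2). \tag{11}$$

*Schedule.* Initially $D\le1$. Run $\lceil\log_2\eta^{-2}\rceil$ stages with $m=\lceil2C_1(k+1/\gamma)\rceil$. They use at most $M/2$ slots and leave $D\le16\,\mathcal E_k(\mathbf x)+2\eta^2+\sigma^2$. Run one last stage with $m=\lfloor M/(8r)\rfloor$. Then (11) gives the theorem. ∎

### Proof of Corollaries 1 and 2

We first remove the condition on $\|\mathbf x\|_\infty$ when $\sigma_v=0$ and $T>8$. At most $s=\lfloor T/8\rfloor$ nodes have $x_j^2>8/T$. In slots $i=1,\dots,2s$ these nodes send $u_{ij}=(3j+x_j)^{i-1}$, and the others are silent.

The fusion center receives the first $2s$ moments of a signed measure with at most $s$ atoms. The atoms lie at the distinct points $3j+x_j$, and their weights $g_{1j}$ are nonzero almost surely. Since Vandermonde matrices are invertible, these moments determine the measure, and hence the identities and readings of these nodes.

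These nodes then stay silent, and the fusion center adds their terms $\sqrt{P_0}A_{ij}x_j$ itself. This amounts to setting their channel errors to zero. The proof of Theorem 2 bounds $|x_j|$ only where it multiplies a channel error, so it applies to the remaining $3M/4$ or more slots.

Corollary 1 now follows from Theorems 1 and 2. In its range, both $\log(eN/k)$ and $\log(\eta^2N/M)$ are of order $\log N$.

For the upper bound in Corollary 2, use $\mathcal E_k(\mathbf x)\le k^{1-2/p}$ with $k=\lceil(M/\log N)^{p/2}\rceil$ and $\gamma\ge1/k$. For the lower bound, take $b$ and $B\asymp M/\log N$ as in Appendix B, and let $k'=\lfloor B^{p/2}\rfloor$. The signal then has $\|\boldsymbol\theta\|_p^p\le2$. Scaling it by $2^{-1/p}$ does not affect Proposition 2, and (8) gives distortion at least $cB^{p/2-1}$. ∎

## Appendix D

### Proof of Theorem 3

**Upper bound.** Take $P_0=1$. Apply Theorem 2 to $\lceil C\kappa\log(2/\eta)\rceil=o(M)$ slots. This gives $\mathbf z$ with $\mathbb E\|\mathbf x-\mathbf z\|_2^2=o(\eta^2)$.

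In the remaining $m=(1-o(1))M$ slots, the residuals are $r_i=\langle\mathbf A_i,\mathbf w_i\rangle$, with $\mathbf w_i$ as in Appendix C. Since $T=1$, the new channel errors are independent of $\mathbf z$. Thus $\mathbb E\|\mathbf w_i\|_2^2\le(1+o(1))\eta^2$.

Write $r_i=\|\mathbf w_i\|_2\zeta_i$, so that $\zeta_i$ is standard normal. Let $\zeta_i'$ be new independent standard normals and put
$$\mathbf A_i'=\mathbf A_i+(\zeta_i'-\zeta_i)\mathbf w_i/\|\mathbf w_i\|_2 .$$
This vector is standard normal and independent of $(\zeta_i,\mathbf w_i)$. Hence
$$\mathbf z+\frac1m\sum_i\mathbf A_ir_i=\mathbf x+\varsigma\,\mathbf n+\boldsymbol\Delta .$$
Here $\varsigma=\|\mathbf r\|_2/m$ is observable, $\mathbf n$ is standard normal and independent of $\varsigma$, and
$$\boldsymbol\Delta=\frac1m\sum_i\big[\zeta_i(\zeta_i-\zeta_i')\mathbf w_i-(\mathbf x-\mathbf z)\big].$$
Given $\mathbf z$, these summands are independent and centered. Therefore $\mathbb E\|\boldsymbol\Delta\|_2^2=O(\eta^2/M)$. Also $\mathbb E\varsigma^2\le(1+o(1))\eta^2/M$.

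Soft threshold the coefficients in $\boldsymbol\Phi$ at level $\varsigma\lambda$, where $\lambda^2=2\log(N/k)$. If $\boldsymbol\Delta$ were zero, then given $\varsigma$ a nonzero coefficient would have risk at most $\varsigma^2(1+\lambda)^2$, and a zero coefficient at most $\varsigma^2e^{-\lambda^2/2}$. The total is $(2+o(1))\varsigma^2k\log(N/k)$. Soft thresholding is 1-Lipschitz, so $\boldsymbol\Delta$ contributes only a lower order term.

**Lower bound.** Fix $0<\epsilon<1/2$. Let $b$ be the largest power of two not exceeding $\eta^2N/M$, and put
$$L=\log b,\qquad\rho=\frac1{(1-\epsilon)\eta^2},\qquad B=\Big\lceil\frac{\rho M}{2(1-\epsilon)L}\Big\rceil .$$
Then $L=(1-o(1))\log(N/k)\to\infty$, and eventually $k\le B\le N/b$. Use the construction of Appendix B with $k'=k-1$.

Consider one hidden group $\mathcal G$, with index $l$. Give the decoder $\Omega$, all signs outside $\mathcal G$, and the gains $g_{ij}$ for $j\in\mathcal G$. Let $\boldsymbol\pi$ be the posterior law of $l$, and let $P_c=\mathbb E\|\boldsymbol\pi\|_\infty$ be the best probability of guessing $l$. The candidates for $\mathbf x_{\mathcal G}$ are orthogonal with squared norm $1/B$. So the error on $\mathcal G$ is at least
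$$(1-\mathbb E\|\boldsymbol\pi\|_2^2)/B\ge(1-P_c)/B .$$
It suffices to show that $P_c\to0$ uniformly over encoders and values of $W$. Indeed, summing over the hidden groups and letting $\epsilon\downarrow0$ then proves the theorem.

*Step 1: the masking noise.* Write the symbol of node $j$ as $u_{ij}=\bar u_{ij}+s_jd_{ij}$, and put $E_{ij}=\bar u_{ij}^2+d_{ij}^2$. After known terms are subtracted, slot $i$ contains $\sum_{j\in\mathcal G}g_{ij}d_{ij}s_j$ in Gaussian noise of known variance $\eta^2V_i$, where $V_i=\sum_{j\notin\mathc G}u_{ij}^2$ is a sum over the nodes $j\le n$ outside $\mathcal G$. We drop the nodes $j>n$, which only add independent noise.

In each slot, rank the nodes by decreasing $E_{ij}$. Let $S_{im}$ be the sum of the $E_{ij}$ of rank greater than $m$. Put $m_0=\lceil1/\eta\rceil$, and let $m_i$ be the least $m\ge m_0$ with $V_i\ge(1-\epsilon)S_{im}$. We claim that for every $j$ and $m\ge m_0$,
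$$\Pr(m_i>m\mid j\in\mathcal G)\le e^{-\epsilon^2(m-1)/32}. \tag{12}$$

We may assume $S_{im}>0$. Let $E_*$ be the value of rank $m$. Multiply the term of each node $j'$ in $V_i$ by $\min\{1,E_*/E_{ij'}\}$. This can only decrease the sum, and the new terms lie in $[0,2E_*]$. The new conditional mean is
$$\mu\ge(1-1/B)\big(S_{im}+(m-1)E_*\big).$$
For large $B$, we have $(1-\epsilon)S_{im}\le(1-\epsilon/2)\mu$ and $\mu\ge(m-1)E_*/2$. The membership indicators of a uniform subset are negatively associated [17], and the signs are independent. The Chernoff bound $\exp(-\epsilon^2\mu/(16E_*))$ therefore applies and gives (12).

*Step 2: a more informative observation.* If $j$ has rank greater than $m_0$ in slot $i$, set $F_{ij}=d_{ij}\sqrt{\rho/S_{im_0}}$, with $0/0=0$. Otherwise set $F_{ij}=0$. Then $\sum_{ij}F_{ij}^2\le\rho M$. Call $j$ *strong* if $\sum_iF_{ij}^2>\sqrt L$, and replace the columns of strong nodes by zero.

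Let $\mathcal R$ consist of the members of $\mathcal G$ that are strong or have rank at most $m_i$ in some slot $i$. This set depends only on $\mathcal G$ and the signs outside it. By (12) and $\rho M/B\le2L$,
$$\mathbb E|\mathcal R|\le\frac1B\Big(\frac{\rho M}{\sqrt L}+M\big(m_0+O_\epsilon(1)\big)\Big)=o(L). \tag{13}$$

Define $\mathbf c,\mathbf c'\in\mathbb R^{2M}$ as follows. For $i\le M$, let
$$c_i=\sum_{j\in\mathcal G}F_{ij}s_j,\qquad c'_i=\eta\sum_{j\in\mathcal G}\omega_{ij}F_{ij}s_j .$$
If $m_i>m_0$, let $c'_{M+i}$ be the sum of $g_{ij}d_{ij}s_j/(\eta\sqrt{V_i})$ over the members of $\mathcal G$ with rank greater than $m_i$. All other elements are zero.

Replace the observation by $\mathbf s_{\mathcal R}$ and $\mathbf y'=\mathbf c+\mathbf c'+\mathbf n$, where $\mathbf n$ is standard normal. The original observation can be simulated from these. A slot with $m_i=m_0$ is obtained by scaling $y_i'$ and adding known terms and extra Gaussian noise. A slot with $m_i>m_0$ is obtained by scaling $y'_{M+i}$ and adding known terms.

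On the event $m_i=m$, we have $d_{ij}^2/(\eta^2V_i)\le\rho E_{ij}/S_{im}$ for every $j$ of rank greater than $m$. The signs in $\mathcal G$ are independent of $V_i$ and of the gains. Hence (12) gives
$$\mathbb E\|\mathbf c'\|_2^2\le\frac{\rho M}B\Big(\eta^2+2\sum_{m\ge m_0}e^{-\epsilon^2(m-1)/32}\Big)=o(L). \tag{14}$$

*Step 3: the information density.* Pad $\mathbf F$ with $M$ zero rows. Let
$$\boldsymbol\Gamma=\mathbb E\,\mathbf c\mathbf c^\top=\mathbf F\mathbf F^\top/B,\qquad\mathbf G=(\mathbf I+\boldsymbol\Gamma)^{-1}.$$
Then $\operatorname{tr}\boldsymbol\Gamma\le2(1-\epsilon)L$.

Given the side information, let $Q$ be the product of the uniform law on $\{\pm1\}^{\mathcal R}$ and $\mathcal N(\mathbf 0,\mathbf I+\boldsymbol\Gamma)$. It does not depend on $l$. The log likelihood ratio of the true index against $Q$ is
$$\imath=|\mathcal R|\log2+\tfrac12\log\det(\mathbf I+\boldsymbol\Gamma)+\tfrac12\big(\mathbf y'^\top\mathbf G\mathbf y'-\|\mathbf n\|_2^2\big).$$
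The $b$ decision regions are disjoint. Changing measure to $Q$ on each of them, as in [18], gives
$$P_c\le\Pr\big(\imath>(1-\epsilon/2)L\big)+e^{-\epsilon L/2}. \tag{15}$$

The first term of $\imath$ is $o(L)$ in probability, by (13). The second is at most $\frac12\operatorname{tr}\boldsymbol\Gamma\le(1-\epsilon)L$. By (14) and $\mathbb E\|\mathbf c\|_2^2\le2L$, deleting $\mathbf c'$ changes the third by $o(L)$ in probability. What remains is half of
$$\mathbf c^\top\mathbf G\mathbf c+2\,\mathbf c^\top\mathbf G\mathbf n-\mathbf n^\top\boldsymbol\Gamma\mathbf G\mathbf n. \tag{16}$$

This expression has mean zero, and its last two terms have variance $O(L)$. Its first term is $\sum_{j,j'\in\mathcal G}s_js_{j'}(\mathbf F^\top\mathbf G\mathbf F)_{jj'}$, which we split in two.

- The diagonal coefficients lie in $[0,\sqrt L]$, and the membership indicators are negatively correlated. So the diagonal part has variance at most $\sqrt L\operatorname{tr}\boldsymbol\Gamma$.
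- The off-diagonal part has variance at most $2B^{-2}\|\mathbf F^\top\mathbf G\mathbf F\|_F^2=2\operatorname{tr}\big((\mathbf G\boldsymbol\Gamma)^2\big)\le2\operatorname{tr}\boldsymbol\Gamma$.

Thus (16) has variance $O(L^{3/2})$ and is $o(L)$ in probability. By (15), $P_c\to0$. None of these bounds depends on the encoders. ∎

## Appendix E

### Proof of Theorem 4

Let $Q\ge3N$ be an integer, and put $L=3QN$ and $m=\min\{N,\lceil\eta^{-2}\rceil\}$. Node $j$ computes $q_j=\lfloor Qx_j\rfloor$. In slot $i$, an independent uniform set $\mathcal A_i$ of $m$ nodes transmits. Node $j\in\mathcal A_i$ sends $u_{ij}=a_{ij}(q_j)$, where the $a_{ij}(q)$ are independent uniform signs included in $W$.

Let $\mathcal Q$ be the set of quantized vectors that arise from $\Sigma_k(\boldsymbol\Phi)$. The decoder selects $\mathbf q'\in\mathcal Q$ to minimize
$$\sum_i\Big(y_i-\sum_{j\in\mathcal A_i}a_{ij}(q_j')\Big)^2 ,$$
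and outputs a member of $\Sigma_k(\boldsymbol\Phi)$ with this quantization.

For each support, the quantization is determined by $2QN$ half-spaces in $\mathbb R^k$. These have at most $(2QN+1)^k$ membership patterns, so $|\mathcal Q|\le L^{2k}$. Also, at most $L^s$ members of $\mathcal Q$ differ from the true $\mathbf q$ in exactly $s$ positions.

Fix such a $\mathbf q'$, with $s\ge1$, and define the integers
$$\delta_i=\sum_{j\in\mathcal A_i}\big(a_{ij}(q_j')-a_{ij}(q_j)\big).$$
The set $\mathcal A_i$ contains a position of disagreement with probability at least $1-e^{-sm/N}$. In that case $\delta_i\ne0$ with probability at least $1/2$. So, independently across slots,
$$\Pr(\delta_i\ne0)\ge\tfrac14\min\{1,sm/N\}.$$

Given $W$, the disturbances $\eta\sum_{j\in\mathcal A_i}\omega_{ij}a_{ij}(q_j)$ are independent and centered. They are sub-Gaussian with bounded parameter, because $\eta^2m\le2$. The probability that $\mathbf q'$ fits at least as well as $\mathbf q$ is therefore at most
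$$\mathbb Ee^{-c\|\boldsymbol\delta\|_2^2}\le e^{-c'M\min\{1,sm/N\}} .$$

Since $N/m\le\eta^2N+1$, the condition $M\ge C(\eta^2N+k)\log L$ bounds the total error probability by
$$\sum_{s\ge1}L^{s}L^{-3s}+L^{2k}L^{-4k}\le3L^{-2}.$$
The distortion is then at most $N/Q^2+12/L^2\le1/Q$. As $L\le Q^2$, we may take $Q=\lceil\exp(cM/(\eta^2N+k))\rceil$ with a small $c$. The hypothesis on $M$ ensures that $Q\ge3N$. ∎

## Appendix F

### Proof of Theorem 5

*A random signal.* Work in a segment of $n\ge2$ pairs, to be chosen below, and set all other readings to zero. Draw independent uniform indices $l,l'$ and signs $s,s'$, and put
$$a(t)=\tfrac12\big(s\chi_l(t)+s'\chi_{l'}(t)\big).$$
By orthogonality of the Hadamard columns, the $a(t)$ are pairwise independent. They take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

Let $k'=\min\{k-2,n/2\}$. Independently, draw a uniform set $\mathcal K$ of $k'$ pairs and uniform signs $z_t$. Define
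$$x(t,o)=\frac{a(t)+o\,z_t\,\mathbf 1\{t\in\mathcal K,\ a(t)=0\}}{\sqrt{2n}} .$$
Every reading lies in $\{0,\pm1\}/\sqrt{2n}$, and $\mathbf x\in\Sigma_k(\boldsymbol\Phi^\star)$.

If $t\in\mathcal K$ and $a(t)=0$, the coefficient of the $t$-th Haar vector in (5) is $z_t/\sqrt n$. In that case, let $H_t^2$ be the squared distance between the laws of $\mathbf y$ for $z_t=\pm1$, given $W$, $a$, $\mathcal K$ and the other signs. Otherwise let $H_t^2=0$. By (6),
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge\frac{k'}n\Big(\frac12-\mathbb EH_{t^*}^2\Big), \tag{17}$$
where $t^*$ is uniform in $\mathcal K$. The set $\mathcal K'=\mathcal K\setminus\{t^*\}$ is uniform of size $k'-1$, and $t^*$ is uniform outside it.

*One coherence block.* Fix $W$. Let $\mathbf u_{to}(a)\in\mathbb R^T$ be the vector that node $(t,o)$ sends when its reading is $a/\sqrt{2n}$. With $\mathcal S$ as in Appendix A, define
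$$\mathbf K_t=\sum_o\sum_{a\in\{0,\pm1\}}\mathbf u_{to}(a)\mathbf u_{to}(a)^\top,$$
$$\mathbf Y_t=\mathbf 1\{t\notin\mathcal K'\}\sum_{o:\,(t,o)\in\mathcal S}\mathbf u_{to}(a(t))\,\mathbf u_{to}(a(t))^\top .$$
Then $\mathbf 0\preceq\mathbf Y_t\preceq\mathbf K_t$ and $\mathbb E\mathbf Y_t\succeq q\mathbf K_t$, where $q=p_0/8$. Put $\Lambda=4J/\eta^2$ and
$$U=\sum_t\min\Big\{1,\ \Lambda\,\ell\Big(\mathbf K_t\ \Big|\sum_{t'\ne t}\mathbf Y_{t'}\Big)\Big\}.$$

Condition on the two gains $g_\pm$ of pair $t^*$. Reversing $z_{t^*}$ shifts the output by a vector $\mathbf d$ with $\mathbf d\mathbf d^\top\preceq2(g_+^2+g_-^2)\mathbf K_{t^*}$. Apply (7) to the members of $\mathcal S$ in pairs outside $\mathcal K$, and average over the at least $n/2$ choices of $t^*$. This block then contributes at most $4\,\mathbb EU/n$ to $\mathbb EH_{t^*}^2$. We claim that
$$\mathbb EU\le\frac{4\Lambda T}q+1+\frac{4T^2}{q^2}\log n. \tag{18}$$

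*Proof of (18).* By monotone convergence, it suffices to prove (18) with a fixed $\lambda>0$ in the definition of $\ell$. We adapt the reweighting idea of [12]. For $\mathbf w\in[0,1]^n$, put
$$\mathbf R=\lambda\mathbf I+\sum_tw_t\mathbf K_t,\qquad\tau_t=w_t\operatorname{tr}(\mathbf R^{-1}\mathbf K_t),$$
so that $\sum_t\tau_t\le T$.

Fix $0<\delta\le q/4$. Maximize $\sum_tw_t$ over the nonempty compact set on which every $\tau_t\le\delta$. Increasing one weight does not increase any other $\tau_t$. At the maximum, $w_t<1$ therefore implies $\tau_t=\delta$. So at most $T/\delta$ weights are less than one.

Let $\tilde{\mathbf Y}_t=w_t\mathbf R^{-1/2}\mathbf Y_t\mathbf R^{-1/2}$ and $\mathbf X=\lambda\mathbf R^{-1}+\sum_t\tilde{\mathbf Y}_t$. Then $\|\tilde{\mathbf Y}_t\|_F\le\tau_t$ and $\mathbb E\mathbf X\succeq q\mathbf I$.

Apart from the factors $\mathbf 1\{t\notin\mathcal K'\}$, the $\tilde{\mathbf Y}_t$ are pairwise independent. These factors are independent of the rest and have nonpositive covariances. Positive semidefinite matrices have nonnegative inner products, so all cross terms in the variance are nonpositive. Hence
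$$\mathbb E\|\mathbf X-\mathbb E\mathbf X\|_F^2\le\sum_t\tau_t^2\le\delta T .$$

With probability at least $1-4\delta T/q^2$, we thus have $\mathbf X\succeq\frac q2\mathbf I$. On this event $\mathbf X-\tilde{\mathbf Y}_t\succeq\frac q4\mathbf I$ for every $t$, and so
$$\lambda\mathbf I+\sum_{t'\ne t}\mathbf Y_{t'}\succeq\frac q4\,\mathbf R .$$
Each term of $U$ with $w_t=1$ is then at most $4\Lambda\tau_t/q$, which gives $U\le T/\delta+4\Lambda T/q$. Taking $\delta=T/u$, we obtain
$$\Pr\big(U>u+4\Lambda T/q\big)\le\frac{4T^2}{q^2u}$$
for $u\ge4T/q$. For smaller $u>0$ the right side exceeds one. Since $U\le n$, integration proves (18).

*Choice of the segment.* Summing (18) over the $M/T$ blocks gives $\mathbb EH_{t^*}^2\le C_2M'/n$, with $C_2\ge1$. Let $n$ be the least power of two with $n\ge4C_2M'$. This segment exists if the constant in $M'\le cN$ is small. By (17), the distortion is at least $k'/(4n)\ge c\min\{1,k/M'\}$. ∎
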